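# A randomized step-length rule that raises the order of Newton's method above two at regular roots

Claude

*Autonomous unpublished manuscript*

## Abstract

Saheya, Chen, Sui and Wu modified Newton's method by a rank-one term computed from earlier iterates. Such a term changes only the length of the Newton step. We show that this freedom suffices to exceed quadratic convergence in every finite dimension. We give a randomized step-length rule that uses one function value and one Jacobian per iteration. For every real system of $n\ge2$ equations with a Lipschitz second derivative, started close enough to a root with nonsingular Jacobian, its R-order is almost surely at least $2+cn^{-5}4^{-n}$, where $c>0$ is absolute. No genericity of the system or independence of the steps is assumed. We also prove that no method which evaluates the function and the Jacobian at one common point per iteration can guarantee an order above $2+2^{1-n}$. The best guaranteed order of a step-length rule is therefore $2+2^{-\Theta(n)}$. These results count evaluations, not arithmetic operations.

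**Keywords:** Newton's method, Horizon vector, Step length, Methods with memory, Optimal order

**Mathematics Subject Classification:** 65H10, 65Y20

## Background

Let $F:\mathbb R^n\to\mathbb R^n$ have Jacobian $J$, and let $x^*$ be a solution of

$$F(x)=0 \tag{1}$$

at which $J$ is nonsingular. Write $F_k=F(x_k)$, $J_k=J(x_k)$ and $d_k=-J_k^{-1}F_k$. Newton's iteration $x_{k+1}=x_k+d_k$ converges quadratically. We measure speed by the R-order

$$\liminf_{k\to\infty}\,(-\log\|x_k-x^*\|)^{1/k},$$

which is taken to be infinite if the root is reached.

Saheya et al. (2016) sought a faster iteration with the same evaluations. From the rational model $F_k+J_ks/(1+b_k^{\mathrm T}s)$ they obtained

$$x_{k+1}=x_k-(J_k+F_kb_k^{\mathrm T})^{-1}F_k. \tag{2}$$

They fitted the *horizon vector* $b_k$ to the previous residual and observed savings in experiments, but the order they proved is two. This leaves the question whether any choice of $b_k$ can guarantee more.

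For $n=1$, memory is well understood. One old function value gives order $1+\sqrt2$, and longer memory gives orders approaching three (Traub 1964; see Cassel 2020 for rational formulas). Three cannot be exceeded (Brent et al. 1973). For $n\ge2$, Woźniakowski (1974) showed that old data do not raise the maximal order of a stationary iteration if the old points may lie in arbitrary position. The orders of multivariate secant methods likewise rest on conditions on the positions of the points (Jankowska 1979). Higher orders for systems have been obtained by evaluating $F$ and $J$ at different points (Werner 1979), or by multi-step schemes with memory (Cordero et al. 2023). The recent order bounds of Colbrook (2026) and Castro Marín (2026) concern methods without memory.

Iteration (2) is much more restricted than these methods, because it never leaves the Newton line. Step lengths along that line are normally used to enlarge the region of convergence while retaining the quadratic rate (Polyak and Tremba 2017; Shea and Schmidt 2024). Order two appears to be a natural limit, since the error of a Newton step has $n$ components and only one parameter is available. For gradient methods, however, step lengths that are poor for a single step can be effective over several (Barzilai and Borwein 1988; Altschuler and Parrilo 2025).

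We prove that the same is true of Newton's method. Suppose $n\ge2$ and $F''$ is Lipschitz near $x^*$. Let $p_n$ be the supremum of the R-orders that a possibly randomized choice of $b_k$, made from the values $F_j,J_j$ with $j\le k$, guarantees almost surely for all such systems and all sufficiently close starting points. Then

$$2+c\,n^{-5}4^{-n}\ \le\ p_n\ \le\ 2+2^{1-n}. \tag{3}$$

The lower bound is the main result. We know of no earlier step-length rule with guaranteed order above two for systems.

The next section describes the rule, and section "Convergence analysis" proves the lower bound. Section "Comparison with other methods" proves the upper bound and shows that neither the original horizon vector nor exact line search guarantees more than order two. A short conclusion follows.

## Horizon vectors and a step-length rule

If $d_k\ne0$ and $t_k\ne0$, the choice $b_k=(1-1/t_k)d_k/\|d_k\|^2$ makes the matrix in (2) nonsingular and gives

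$$x_{k+1}=x_k+t_kd_k. \tag{4}$$

Conversely, every step (2) has the form (4) with $t_k=1/(1-b_k^{\mathrm T}d_k)$. We therefore work with $t_k$.

Put $B=\frac12J(x^*)^{-1}F''(x^*)$ and $Q(v)=B(v,v)$. A step of length $1-\sigma$ takes an error $e$ approximately to $\sigma e+Q(e)$. This suggests the model recursion

$$v_0(u,\theta)=u,\qquad v_{j+1}(u,\theta)=\theta_jv_j(u,\theta)+Q(v_j(u,\theta)), \tag{5}$$

with *controls* $\theta=(\theta_0,\dots,\theta_{n-1})$. We shall see that $n$ real controls can always bring $v_n$ to zero. Finding them requires information about $Q$, which old Jacobians supply.

We group the iterations into blocks of $n$. Block $i$ starts at $x_{ni}$, where we put

$$\rho_i=\|d_{ni}\|,\qquad u_i=-d_{ni}/\rho_i.$$

A block either *explores*, using random controls, or *steers*, using computed controls.

Suppose that block $i-1$ has explored, and write $\eta=\rho_{i-1}$. Its data give

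$$w_j=-\frac{d_{n(i-1)+j}}{\eta^{2^j}}\quad(0\le j\le n),\qquad A_j=\frac{J_{ni}^{-1}J_{n(i-1)+j}-I}{2\eta^{2^j}}\quad(0\le j<n).$$

Let $U$ be the matrix with columns $w_0,\dots,w_{n-1}$. For $c=(c_0,\dots,c_{n-1})\in\mathbb R^n$, define

$$q(c)=\sum_{j<n}c_jA_jUc.$$

This is a computable approximation to $Q(Uc)$.

A *plan* for block $i$ consists of vectors $\theta,c^0,\dots,c^{n-1}\in\mathbb R^n$, with all entries at most $\Lambda=\eta^{-1/(8n)}$ in modulus, such that

$$\|u_i-Uc^0\|\le\eta^{1/2},\qquad \|\theta_jUc^j+q(c^j)-Uc^{j+1}\|\le\eta^{1/2}\quad(0\le j<n), \tag{6}$$

where $c^n=0$. Thus a plan is an approximate orbit of (5) that ends at zero and uses only directions already explored. The set of plans is compact.

**Algorithm 1.** (Exploring and steering)

Let $x_0$ be given, and let $\xi^0,\xi^1,\dots$ be independent and uniform on $[-1,1]^n$. Set $i=0$.

*Step 1.* If $F_{ni}=0$, stop. Otherwise compute $\rho_i$ and $u_i$.

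*Step 2.* If block $i-1$ explored and a plan exists, take $\theta$ from the lexicographically first plan; block $i$ steers. Otherwise take $\theta=\xi^i$; block $i$ explores.

*Step 3.* For $j=0,\dots,n-1$ and $k=ni+j$, perform (4) with $t_k=1-\theta_j\rho_i^{2^j}$.

*Step 4.* Increase $i$ by one and return to Step 1.

The algorithm evaluates $F$ and $J$ once at each iterate, keeps the data of one block, and needs no constants of the problem. Step 2 solves a system of polynomial inequalities whose size depends only on $n$. We do not claim that this can be done in time polynomial in $n$. The alternation resembles the explore-or-exploit principle of Kearns and Singh (2002).

## Convergence analysis

**Assumption 1** We have $n\ge2$, $F(x^*)=0$ and $J(x^*)$ nonsingular. Near $x^*$, the map $F$ is twice differentiable and $F''$ is Lipschitz continuous.

The letter $C$, and the constants implicit in error terms, may depend on $F$ and $n$. The constants in the degree and counting bounds, such as $2^{O(n^2)}$ and $O(n^3)$, are absolute. For a polynomial $p$, let $\|p\|$ be the largest modulus of a coefficient. For $u\in\mathbb R^n$ and $W\subset\mathbb C^n$, let $\operatorname{dist}(u,W)$ be the distance from $u$ to the **real** points of $W$.

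We use four published facts.

- **(F1)** Eliminating $n$ existentially quantified real variables from a formula in polynomials of degree at most $d$, where $d\ge2$, gives a quantifier-free formula in polynomials of degree $d^{O(n)}$ (Basu et al. 2006, Chapter 14).
- **(F2)** An irreducible complex affine variety of degree $d$ is the common zero set of polynomials of degree at most $d$. The components of its intersection with a hypersurface of degree $d'$ have degree at most $dd'$ (Heintz 1983).
- **(F3)** Let $\Psi$ be a real polynomial map on $\mathbb R^n$ of degree at most $d$, with nonempty real zero set $Y$. On each compact set, $\operatorname{dist}(u,Y)^K\le C\|\Psi(u)\|$ with $K=d(6d-3)^{n-1}$ (Kurdyka and Spodzieja 2014).
- **(F4)** If $p$ has degree at most $d$ and $\xi$ is uniform on $[-1,1]^n$, then $\Pr(|p(\xi)|<\varepsilon\|p\|)\le C(n,d)\varepsilon^{1/d}$ (Carbery and Wright 2001). For complex coefficients, apply this to the real or imaginary part.

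### The effect of one block

**Lemma 1** *Let Assumption 1 hold and let $x_0$ be close enough to $x^*$. For every outcome of the random choices, Algorithm 1 is well defined and has the following properties.*

*(a) If block $i$ explores, then $\rho_{i+1}\le C\rho_i^{2^n}$, and its data satisfy*

$$w_j=v_j(u_i,\xi^i)+O(\rho_i),\qquad q(c)=Q(Uc)+O(\rho_i\|c\|^2).$$

*(b) If block $i$ steers, then $\rho_{i+1}\le\rho_i^{2^n}\rho_{i-1}^{1/4}$.*

*(c) In every block, $\|x_k-x^*\|\le2\rho_i$, $|1-t_k|\le\rho_i^{1/2}$ and $\rho_{i+1}\le\rho_i^{2^n-1}$.*

*Proof* With $e=x-x^*$, Taylor's formula gives

$$J(x^*)^{-1}J(x)=I+2B(e,\cdot)+O(\|e\|^2),\qquad -J(x)^{-1}F(x)=-e+Q(e)+O(\|e\|^3). \tag{7}$$

We argue by induction on the blocks. Write $\rho=\rho_i$ and $y_j=(x_{ni+j}-x^*)/\rho^{2^j}$. As long as the iterates stay near $x^*$, (7) gives $y_0=u_i+O(\rho)$ and

$$y_{j+1}=\theta_jy_j+Q(y_j)+O\big(\rho\|y_j\|^2(\|y_j\|+|\theta_j|)\big). \tag{8}$$

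In an exploring block $|\theta_j|\le1$. Hence $y_j=v_j(u_i,\xi^i)+O(\rho)$ and $w_j=y_j+O(\rho)$. The first formula in (7) gives $A_j=B(w_j,\cdot)+O(\rho)$. This proves (a).

In a steering block, put $\eta=\rho_{i-1}\ge\rho$ and $E_j=\|y_j-Uc^j\|$. Then $E_0\le C\eta^{1/2}$. While $E_j\le1$ we have $\|y_j\|\le C\Lambda$. By (6), (8) and part (a) for the previous block,

$$E_{j+1}\le C\Lambda E_j+\eta^{1/2}+C\eta\Lambda^3\le C\Lambda E_j+C\eta^{1/2}.$$

Thus $E_j\le C\Lambda^n\eta^{1/2}=C\eta^{3/8}$ for all $j\le n$. Since $c^n=0$, this proves (b) for small $\eta$.

These bounds imply (c) for small $\rho$. They also keep all iterates in the region where (7) holds. □

It remains to show that plans exist often enough.

### Controls that reach zero

A real quadratic map always has a nonzero vector $v$ with $Q(v)\in\mathbb Rv$ (Kaplan and Yorke 1979). We need to reach such a vector from a given one.

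**Lemma 2** *For every $u\in\mathbb R^n$ there is $\theta\in\mathbb R^n$ with $v_n(u,\theta)=0$.*

*Proof* Suppose not. An orbit that reaches zero stays there, so $v$ and $Q(v)$ are linearly independent for every $v=v_j(u,\theta)$ with $j<n$.

We construct compact manifolds $T_0,\dots,T_n$ and line subbundles $L_j\subset T_j\times\mathbb R^n$. Each fibre of $L_j$ will be spanned by some $v_l(u,\theta)$ with $l\le j$. Let $T_0$ be a point and $L_0=\mathbb Ru$. For $j<n$, the bundle map

$$L_j\oplus L_j^{\otimes2}\to T_j\times\mathbb R^n,\qquad(\alpha v,\ \beta\,v\otimes v)\mapsto\alpha v+\beta Q(v)$$

is injective on fibres. Let $T_{j+1}$ be the projective bundle of $L_j\oplus L_j^{\otimes2}$, and let $L_{j+1}$ be the image of its tautological line bundle. Its fibres are spanned by $v$ or by $(\alpha/\beta)v+Q(v)$, as required.

Let $\omega_j\in H^1(T_j;\mathbb Z/2)$ be the first Stiefel–Whitney class of $L_j$. The bundle $L_j^{\otimes2}$ is trivial. By the projective bundle formula (Husemoller 1994), $H^*(T_{j+1};\mathbb Z/2)$ is free over $H^*(T_j;\mathbb Z/2)$ with basis $1,\omega_{j+1}$, and $\omega_{j+1}^2=\omega_j\omega_{j+1}$. Induction gives

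$$\omega_{j+1}^{\,j+1}=\omega_j^{\,j}\,\omega_{j+1}\ne0.$$

But $L_n$ is pulled back from $\mathbb{RP}^{n-1}$, so $\omega_n^n=0$. This is a contradiction. □

Two difficulties remain. Lemma 2 does not bound the controls, and its orbit may leave the explored directions. We address the size first, using the scaling law

$$v_j\big(\lambda u,(\lambda^{2^l}\theta_l)_l\big)=\lambda^{2^j}v_j(u,\theta). \tag{9}$$

Let $R(u)$ be the least $R\ge0$ such that $v_n(u,\theta)=0$ for some real $\theta$ with all $|\theta_j|\le R^{2^j}$. It exists by Lemma 2 and compactness. Moreover $R(\lambda u)=\lambda R(u)$ for $\lambda>0$.

**Lemma 3** *There is a finite set $\mathcal P$ of nonconstant homogeneous real polynomials of degree $2^{O(n^2)}$, containing the coordinate functions, with the following property. Let $u$ lie in a fixed bounded subset of $\mathbb R^n$, and let $0<\delta\le1$. If each $P\in\mathcal P$ satisfies $P(u)=0$ or $|P(u)|\ge\delta$, then $R(u)\le C/\delta$.*

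*Proof* The map $v_n$ has degree at most $2^n$. By (F1), the set $\{(u,R):R\ge R(u)\}$ is described by the signs of finitely many polynomials $p(u,R)$ of degree $2^{O(n^2)}$. Since $R(u)$ is a boundary point of the fibre over $u$, one of them satisfies

$$p(u,R(u))=0,\qquad p(u,\cdot)\not\equiv0. \tag{10}$$

For fixed $u$, a single $p$ satisfies (10) at $\lambda u$ for infinitely many $\lambda>0$. All its homogeneous components therefore vanish at $(u,R(u))$, and one of these components satisfies (10) at $u$.

Expand the homogeneous components of all the $p$ in powers of $R$. Let $\mathcal P$ consist of the nonconstant coefficients and the coordinate functions. Cauchy's bound for the roots of a polynomial gives the claim. □

### Invariant cones

Call an algebraic set $W\subset\mathbb C^n$ an *invariant cone* if $\alpha w+\beta Q(w)\in W$ for all $w\in W$ and $\alpha,\beta\in\mathbb C$.

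Let $\mathcal G$ be the finite set of polynomials in $(u,\theta)$ consisting of

- the polynomials $P(v_n(u,\theta))$ with $P\in\mathcal P$;
- the $r\times r$ minors of the matrix $(v_0,\dots,v_{r-1})$, for $1\le r\le n$.

Write each $G\in\mathcal G$ as $\sum_\gamma G_\gamma(u)\theta^\gamma$. The coefficients $G_\gamma$ vanish at zero and are homogeneous by (9). Put

$$Z_G=\{u\in\mathbb C^n:\ G_\gamma(v_n(u,\cdot))\equiv0\text{ for all }\gamma\}.$$

The next proof starts with the dimension argument for reachable sets that is familiar in control theory (cf. Jakubczyk and Sontag 1990).

**Lemma 4** *There are a finite family $\mathcal W$ of irreducible invariant cones, containing $\mathbb C^n$, and an integer $K=2^{O(n^4)}$ with the following property. For each $W\in\mathcal W$ and $G\in\mathcal G$, either $G$ vanishes on $W\times\mathbb C^n$, or there is a nonempty union $Y$ of members of $\mathcal W$ of dimension less than $\dim W$ such that*

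$$\operatorname{dist}(u,Y)^K\le C\Big(\operatorname{dist}(u,W)+\max_\gamma\|G_\gamma(v_n(u,\cdot))\|\Big) \tag{11}$$

*for all real unit vectors $u$.*

*Proof* Let $X_j(u)$ be the Zariski closure of $\{\lambda v_j(u,\theta)\}$, with complex $\lambda$ and complex controls. It is irreducible, and $X_{j+1}(u)$ is the closure of

$$\{\alpha w+\beta Q(w):\ w\in X_j(u),\ \alpha,\beta\in\mathbb C\}.$$

Hence

$$u\in X_j(u)\subset X_{j+1}(u). \tag{12}$$

The dimension increases until the chain becomes constant. Thus $X_n(u)$ is an invariant cone, and it is the smallest one containing $u$.

Now $u\in Z_G$ exactly when all $G_\gamma$ vanish on $X_n(u)$. It follows that $Z_G$ is an invariant cone and that $G$ vanishes on $Z_G\times\mathbb C^n$. The defining equations of $Z_G$ have degree at most some $D=2^{O(n^2)}$.

Intersections of invariant cones are invariant. So is each irreducible component $W$ of an invariant cone $Z$: the closure of $\{\alpha w+\beta Q(w):w\in W\}$ is irreducible and lies between $W$ and $Z$.

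Start $\mathcal W$ with $\mathbb C^n$. Whenever $W\in\mathcal W$ and $W\not\subset Z_G$, add the components of $W\cap Z_G$. Dimensions decrease, so the family is finite. Each member arises from $\mathbb C^n$ by at most $n$ operations of cutting properly with a hypersurface of degree at most $D$ and choosing a component. By (F2), it has defining equations of degree at most $D^n$.

If $W\subset Z_G$, the first alternative holds. Otherwise take $Y=W\cap Z_G$, which contains zero. Apply (F3) to the real and imaginary parts of the equations of $W$, together with the equations of $Z_G$. The equations of $W$ are $O(\operatorname{dist}(u,W))$ on the unit sphere. This gives (11) with $K=(6D^n)^n=2^{O(n^4)}$. □

The next lemma shows that typical controls cannot bring an orbit much closer to an invariant cone.

**Lemma 5** *For each $W\in\mathcal W$ there is a polynomial $\Delta_W(u,\theta)$ such that, for all real unit vectors $u$ and all $\theta\in[-1,1]^n$,*

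$$\|\Delta_W(u,\cdot)\|\ge1/C,\qquad|\Delta_W(u,\theta)|^2\operatorname{dist}(u,W)\le C\operatorname{dist}(v_n(u,\theta),W).$$

*Proof* Let $h=(h_1,\dots,h_s)$ be homogeneous generators of the ideal of $W$. For a scalar $\tau$, the polynomial $h_l(\tau w+Q(w))$ equals $\tau^{\deg h_l}h_l(w)$ plus lower powers of $\tau$. By invariance, the coefficients of those lower powers belong to the ideal. Therefore

$$h(\tau w+Q(w))=M(w,\tau)h(w) \tag{13}$$

for a polynomial matrix $M$ whose determinant is monic in $\tau$. With $v_j=v_j(u,\theta)$, define

$$\Delta_W(u,\theta)=\prod_{j<n}\det M(v_j,\theta_j)\,\det\big(\theta_jI+2B(v_j,\cdot)\big).$$

The vector $v_j$ does not depend on $\theta_j$, so the $j$th factor is monic in $\theta_j$. Thus $\Delta_W(u,\cdot)\not\equiv0$ for every $u$, and compactness gives the first inequality.

Put $\Phi=v_n(\cdot,\theta)$ and $\varepsilon=|\Delta_W(u,\theta)|$. We may assume $\varepsilon>0$. Let $z'$ be a real point of $W$ nearest to $\Phi(u)$, at distance $\delta$. The chain rule gives $\|\Phi'(u)^{-1}\|\le C/\varepsilon$, and $\Phi''$ is bounded on bounded sets.

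Suppose that $\delta\le\varepsilon^2/C_1$, with $C_1$ a sufficiently large constant. The quantitative inverse function theorem gives a real $z$ with $\Phi(z)=z'$ and $\|z-u\|\le C\delta/\varepsilon\le C\varepsilon/C_1$. In particular $\Delta_W(z,\theta)\ne0$. Applying (13) along the orbit of $z$ shows that $h(z')=0$ forces $h(z)=0$. Hence $\operatorname{dist}(u,W)\le C\delta/\varepsilon$, which suffices because $\varepsilon\le C$.

If $\delta>\varepsilon^2/C_1$, the second inequality follows from $\operatorname{dist}(u,W)\le1$. □

On an invariant cone, one well-chosen block explores every direction needed for steering.

**Lemma 6** *Let $W\in\mathcal W$ with $W\ne\{0\}$. Let $z\in W$ be real with $\|z\|\le2$, and let $\xi\in[-1,1]^n$ and $0<\delta\le1$. Suppose that each $G\in\mathcal G$ either vanishes on $W\times\mathbb C^n$ or satisfies $|G(z,\xi)|\ge\delta$. Put*

$$z'=v_n(z,\xi),\qquad V=(v_0(z,\xi),\dots,v_{n-1}(z,\xi)).$$

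*Then $\|z'\|\ge\delta$, and there are $\theta,c^0,\dots,c^{n-1}\in\mathbb R^n$ with*

$$v_n(z',\theta)=0,\qquad v_j(z',\theta)=Vc^j,\qquad|\theta_j|+\|c^j\|\le C\delta^{-2^j-1}\quad(j<n).$$

*Proof* By (12), some coordinate of $v_n$ is not identically zero on $W\times\mathbb C^n$. Hence $\|z'\|\ge\delta$.

Each $P\in\mathcal P$ has $P(z')=0$ or $|P(z')|\ge\delta$. Lemma 3 and (9) give real controls with $v_n(z',\theta)=0$ and

$$|\theta_j|+\|v_j(z',\theta)\|\le C\delta^{-2^j}.$$

Let $r\ge1$ be the largest order of a minor $G\in\mathcal G$ that is not identically zero on $W\times\mathbb C^n$. This minor of $V$ has modulus at least $\delta$. By Cramer's rule, it suffices to show that each $v_j(z',\theta)$ lies in the span of the first $r$ columns of $V$. This is clear if $r=n$.

Let $r<n$, and extend (5) to $2n$ controls. On $W\times\mathbb C^{2n}$, any $r+1$ consecutive vectors of the orbit are dependent, by invariance and the maximality of $r$.

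On the other hand, each window $v_s,\dots,v_{s+r-1}$ is independent on a nonempty Zariski open subset. To see this, choose $u\in W$ and $\gamma$ with $G_\gamma(u)\ne0$. By (12), the first $s$ controls can be chosen so that $G_\gamma(v_s)\ne0$. The following controls can then be chosen to make the minor of that window nonzero.

Since $W\times\mathbb C^{2n}$ is irreducible, these finitely many open sets have a dense intersection. On it, induction places every $v_j$ in the span of $v_0,\dots,v_{r-1}$. Hence

$$v_0\wedge\dots\wedge v_{r-1}\wedge v_j=0\qquad(j<2n)$$

on all of $W\times\mathbb C^{2n}$. Evaluating at $z$ with controls $(\xi,\theta)$ completes the proof. □

### The order of convergence

**Lemma 7** *Under the hypotheses of Lemma 1, there is an integer $T=O(n^4)$ such that, almost surely, either the algorithm stops or every sufficiently late run of $T$ consecutive blocks contains a steering block.*

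*Proof* Put $N=nK2^{n+6}$. Let $L\ge2$ be the least integer with $(2^n-1)^{L-1}\ge N$, and set $T=nL+2$. Then $L=O(n^3)$ and $T=O(n^4)$.

The vector $\xi^i$ is independent of $u_i$. By (F4) and the Borel–Cantelli lemma, there is a constant $\kappa$ such that almost surely, for all large $i$,

$$|H(u_i,\xi^i)|\ge i^{-\kappa}\|H(u_i,\cdot)\| \tag{14}$$

for each of the finitely many polynomials $H=\Delta_W$, $H=G$ and $H=G_\gamma\circ v_n$. Fix such an outcome for which the algorithm does not stop. By Lemma 1(c), any fixed power of $i$ is eventually smaller than any fixed negative power of $\rho_i$.

Suppose that blocks $a,\dots,a+T-1$ all explore, where $a$ is large. All block indices below lie in this run.

*Choice of a cone.* Lemmas 1(a) and 5, together with (14), give

$$\operatorname{dist}(u_i,W)\le Ci^{2\kappa}\big(\operatorname{dist}(u_{i+1},W)+\rho_i\big)\qquad(W\in\mathcal W).$$

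Here we used that $W$ is a cone and that the last vector $w_n$ of block $i$ is a bounded multiple of $u_{i+1}$. Iterating at most $T$ times yields

$$\operatorname{dist}(u_i,W)\le\rho_i^{-1/8}\big(\operatorname{dist}(u_{i'},W)+\rho_i\big)\qquad(i<i').$$

Call $W$ *close at $i$* if $\operatorname{dist}(u_i,W)\le\rho_i^{3/4}$. The last inequality shows that

$$W\text{ not close at }i\quad\Longrightarrow\quad\operatorname{dist}(u_{i'},W)>\rho_i\ \text{ for all }i'>i. \tag{15}$$

Since $\rho_{i'}^{3/4}<\rho_i$, a cone that is not close never becomes close during the run. The least dimension of a close cone is therefore nondecreasing. It lies in $\{1,\dots,n\}$, because $\mathbb C^n$ is always close and $\{0\}$ never is.

Among the indices $a,a+L,\dots,a+nL$, there are consequently two neighbours $i$ and $i+L$ at which this least dimension is the same. Let $W$ have that dimension and be close at $i+L$. Put $m=i+L-1$. Then $W$ is close at both $m$ and $m+1$. By (15), every member of $\mathcal W$ of smaller dimension is at distance more than $\rho_i$ from $u_m$. Also $\rho_m\le\rho_i^N$.

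*The hypotheses of Lemma 6.* Let $G\in\mathcal G$ not vanish identically on $W\times\mathbb C^n$. By (11), some $\gamma$ satisfies

$$\|G_\gamma(v_n(u_m,\cdot))\|\ge\rho_i^K/C.$$

By (14), Lemma 1(a) and the homogeneity of $G_\gamma$, we get $|G_\gamma(u_{m+1})|\ge m^{-\kappa}\rho_i^K/C$. A second application of (14) gives

$$|G(u_{m+1},\xi^{m+1})|\ge m^{-2\kappa}\rho_i^K/C.$$

Put $\eta=\rho_{m+1}\le\rho_i^N$, and choose a real $z\in W$ with $\|z-u_{m+1}\|\le\eta^{3/4}$. Then $|G(z,\xi^{m+1})|\ge\delta:=\rho_i^{2K}$ for all these $G$. Lemma 6 now provides $z',V,\theta$ and $c^0,\dots,c^{n-1}$.

*Construction of a plan.* By Lemma 1(a), the data of block $m+1$ satisfy

$$U=V+O(\eta^{3/4}),\qquad w_n=z'+O(\eta^{3/4}).$$

Thus $\mu=\|w_n\|\ge\delta/2$, and $u_{m+2}=w_n/\mu$. Divide $\theta_j$ and $c^j$ by $\mu^{2^j}$, and set $c^n=0$. By (9), the rescaled quantities satisfy

$$Vc^0=z'/\mu,\qquad\theta_jVc^j+Q(Vc^j)=Vc^{j+1}.$$

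Their entries, and also $1/\mu$, are at most

$$C\delta^{-2^{n+1}}=C\rho_i^{-K2^{n+2}}\le\rho_i^{-N/(8n)}\le\eta^{-1/(8n)}=\Lambda.$$

Replace $V$ by $U$, then $Q(Uc^j)$ by $q(c^j)$, and $z'/\mu$ by $u_{m+2}$. The resulting residuals are at most $C\Lambda^2\eta^{3/4}\le\eta^{1/2}$. Hence block $m+2$ has a plan and steers. Since $m+2\le a+T-1$, this is a contradiction. □

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Let $F$ satisfy Assumption 1, and let $x_0$ be close enough to $x^*$. For every outcome of the random choices, Algorithm 1 either stops at $x^*$ or converges to $x^*$ with $t_k\to1$. Almost surely, its R-order is at least*

$$2+c\,n^{-5}4^{-n}.$$

*Proof* The first assertion follows from Lemma 1(c). Suppose the algorithm does not stop. Put $a_i=-\log(C\rho_i)$, where $C\ge1$ is the constant in Lemma 1(a). We may assume $a_0>0$.

Every block satisfies $a_{i+1}\ge2^na_i$. A steering block satisfies

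$$a_{i+1}\ge2^na_i+\tfrac14a_{i-1}\ge4^n(1+4^{-n-1})a_{i-1}.$$

Steering blocks are never adjacent. If $s(i)$ of the first $i$ blocks steer, it follows that

$$a_i\ge2^{ni}(1+4^{-n-1})^{s(i)}a_0.$$

By Lemma 7, $\liminf s(i)/i\ge1/T$ almost surely. By Lemma 1(c), the R-order of the full sequence is then at least

$$2(1+4^{-n-1})^{1/(nT)}.$$

Since $nT=O(n^5)$, the theorem follows. □

## Comparison with other methods

The comparisons in this section are analytic. We report no numerical experiments.

### The original horizon vector and exact line search

Saheya et al. (2016) take $b_0=0$ and

$$b_k=\frac{y^{\mathrm T}(y-J_ks)}{\|y\|^2\|s\|^2}\,s,\qquad s=x_k-x_{k-1},\quad y=F_k-F_{k-1}. \tag{16}$$

**Proposition 1** *On $\mathbb R^2$, let $F(x)=x+Q(x)$ with $Q(\alpha,\beta)=\alpha(-\beta,\alpha)$. Start at $x_0=(\varepsilon,\varepsilon)$ with $\varepsilon>0$ small. Then Newton's method, rule (16), and exact minimization of $\|F\|$ on the Newton line all have R-order exactly two.*

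*Proof* Set $x_{-1}=x_0$. We prove $\frac12\|x_k\|^2\le\|x_{k+1}\|\le\|x_k\|^2$ by induction, using $Q(x)\perp x$.

For (16) we have $y-J_ks=-Q(s)$ and $y=s+O(\|x_{k-1}\|\|s\|)$. Hence $b_k=O(\|x_{k-1}\|)$.

For exact line search, $F(x_k+td_k)=(1-t)F_k+t^2Q(d_k)$. The two vectors are nearly orthogonal, and $F_k^{\mathrm T}Q(d_k)=O(\|x_k\|^4)$. Comparison with $t=1$ gives $1-t_k=O(\|x_k\|)$. The stationarity equation then gives $(1-t_k)\|F_k\|^2=O(\|x_k\|^4)$.

In all three cases, therefore, $t_k=1+O(\|x_k\|\|x_{k-1}\|)$. By (7),

$$x_{k+1}=Q(x_k)+O(\|x_k\|^2\|x_{k-1}\|).$$

The line through $Q(x)$ is the line through $x$ rotated by a right angle. The angle between $x_k$ and the nearest diagonal thus stays bounded by $C\sum_{j<k}\|x_{j-1}\|=O(\varepsilon)$. On the diagonals $\|Q(x)\|=\|x\|^2/\sqrt2$, which closes the induction. □

### An upper bound for all methods with the same evaluations

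Consider any method in which $x_k$ is a Borel function of $x_0$, a random seed, and the values $F_j,J_j$ with $j<k$. It may leave the Newton line and use unlimited memory. We use the classical idea of perturbations that the evaluations cannot detect (Brent et al. 1973), in a Gaussian form that covers randomized methods.

**Theorem 2** *Let $\lambda_n>2$ be the solution of $\lambda^n=2\lambda^{n-1}+1$, so that $\lambda_n\le2+2^{1-n}$. For every such method there is a real analytic $F$ with a regular root $x^*$ such that, for every $x_0\in\mathbb Q^n$, almost surely*

$$\|x_k-x^*\|\ge\exp(-C\lambda_n^k)\qquad(k\ge0)$$

*for a finite random constant $C$.*

*Proof* Let $\mathcal H$ be the real Hilbert space of entire functions with orthonormal basis $x^\alpha/\sqrt{\alpha!}$. Let the $n$ components of $g$ have independent standard Gaussian coefficients in this basis, and put $F(x)=x-g(x)$.

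Let $\Omega$ be the event that $\|g\|\le\frac12$ and $\|g'\|\le\frac14$ on the closed unit ball. This is a convex condition. It has positive probability, because a centred Gaussian measure on a separable Banach space charges every neighbourhood of zero. On $\Omega$ there is exactly one root $x^*$ in the ball, and it is regular.

Fix the seed and $x_0$. Choose measurably a hyperplane $\nu_k^{\mathrm T}x=h_k$, with $\|\nu_k\|=1$, through the at most $n$ points $x_j$ with $\max(0,k-n+1)\le j\le k$. Define

$$\ell_k(x)=\frac{\nu_k^{\mathrm T}x-h_k}{1+|h_k|},\qquad\varphi_{k+1}=\ell_k^2\,\varphi_{k+1-n},$$

with $\varphi_k=1$ for $k\le0$. The polynomial $\varphi_k$ and its gradient vanish at $x_0,\dots,x_{k-1}$. It is a product of at most $2k$ affine factors with bounded coefficients, so $\log\|\varphi_k\|_{\mathcal H}\le Ck^2$. On the unit ball,

$$\tfrac13\min\{1,|\nu_k^{\mathrm T}x-h_k|\}\le|\ell_k(x)|\le1. \tag{17}$$

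Condition on the first $k$ evaluations. They determine $\nu=\nu_k$, $h=h_k$ and $\psi=\varphi_k/\|\varphi_k\|_{\mathcal H}$. Each evaluation point is a function of earlier data, so the conditional law of $g$ is the Gaussian law obtained by treating these points as fixed (Traub et al. 1988). The unit vector $\nu\psi\in\mathcal H^n$ is annihilated by all the observations. Conditionally, therefore,

$$g=g^\perp+s\nu\psi,$$

where $s$ is standard normal and independent of $g^\perp$.

Fix $g^\perp$. The values of $s$ for which $\Omega$ holds form an interval. On it the root $x(s)$ satisfies

$$x'(s)=\psi(x(s))\,\big(I-g'(x(s))\big)^{-1}\nu,\qquad\nu^{\mathrm T}(I-g')^{-1}\nu\ge\tfrac23.$$

Since $\|\nabla\psi\|\le C$ on the ball, the function $\chi(s)=\psi(x(s))$ obeys $|\chi'|\le C|\chi|$. On each subinterval of length at most one, either $\chi$ vanishes identically, or it keeps its sign and varies by a bounded factor. In the second case $\nu^{\mathrm T}x(s)$ is monotone with speed at least $\frac23|\chi|$.

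The part of such a subinterval where $|\nu^{\mathrm T}x(s)-h|<\varepsilon|\chi(s)|$ thus has length at most $C\varepsilon$. Summing against the Gaussian density gives

$$\Pr\big(\Omega\text{ and }|\nu_k^{\mathrm T}x^*-h_k|<\varepsilon|\psi(x^*)|\big)\le C\varepsilon. \tag{18}$$

Letting $\varepsilon\to0$ and inducting on $k$ shows that all the numbers $\beta_k=-\log|\varphi_k(x^*)|\ge0$ are finite almost surely on $\Omega$. Now take $\varepsilon=k^{-2}$ in (18). The Borel–Cantelli lemma and (17) give, for large $k$,

$$-\log|\ell_k(x^*)|\le\beta_k+Ck^2,\qquad\beta_{k+1}\le2\beta_k+\beta_{k+1-n}+Ck^2.$$

Since $\sum k^2\lambda_n^{-k}<\infty$, it follows that $\beta_k=O(\lambda_n^k)$. Finally, $\|x_k-x^*\|\ge|\ell_k(x^*)|$.

This proves the bound almost surely on $\Omega$ for each fixed seed and starting point. Fubini's theorem and the countability of $\mathbb Q^n$ give the required $F$. □

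Every neighbourhood of $x^*$ contains rational starting points. Theorems 1 and 2 together therefore prove (3).

## Conclusion

The rank-one revision (2) can raise the guaranteed R-order of Newton's method without further evaluations. For systems with a Lipschitz second derivative, a randomized rule achieves this locally at every regular root, in every finite dimension. The gain comes from coordinating $n$ consecutive step lengths. The largest gain that can be guaranteed is positive and exponentially small in $n$.

The result concerns guaranteed asymptotic order. It does not make Algorithm 1 a practical solver for large systems, nor faster than Newton's method on every individual problem. We have not determined the exponential rate of $p_n-2$ between $4^{-n}$ and $2^{-n}$, or whether a deterministic rule attains the bound of Theorem 1.
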